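# Factorizing the Provenance of Unions of Conjunctive Queries within a Constant Factor of the Smallest Monotone Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how short a monotone Boolean formula for the provenance of a query can be. Factorization methods in databases follow query plans, whereas an arbitrary equivalent formula may also exploit absorption. We prove that this freedom is worth *at most a query-dependent constant factor, on every database*.

Let $Q$ be a Boolean union of conjunctive queries, possibly with self-joins but without constants or comparisons, and let every tuple carry its own token. Then any monotone formula for the provenance of $Q$ can be replaced by a plan-based formula in which *each tuple* occurs at most $c_Q$ times as often. Consequently, minimum length, minimum weighted length, and readability all have constant-factor PTIME approximations for every fixed such query.

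Two further results show that some loss is necessary. First, $c_Q$ cannot be chosen independently of $Q$, and it exceeds 1 already for the 4-chain query. Thus the integer linear program of Makhija and Gatterbauer is not exact under Boolean equivalence. Second, the 3-star query has no polynomial-time approximation scheme unless P = NP.

## 1 Introduction

Can a formula for the provenance of a query be much shorter than everything that query plans produce? And how close to the shortest formula can an efficient algorithm get?

Makhija and Gatterbauer [19] posed the problem $\mathtt{minFACT}$ of finding, for a *given* database, the shortest formula equivalent to the provenance of a self-join-free conjunctive query (sj-free CQ). Short formulas save storage, and fewer repeated variables help in bounding probabilities [11]. Their key idea is to let different witnesses use different query plans, and to optimize this choice with an Integer Linear Program (ILP).

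Every formula obtained in this way multiplies out to witnesses only. A Boolean equivalent formula need not: it can generate additional terms that disappear by the absorption law $a\vee ab=a$. We show that such formulas can be strictly shorter. An approximation guarantee for $\mathtt{minFACT}$ therefore needs a lower bound against *all* monotone formulas that is tight on *each* database. This paper proves such a bound, for unions of conjunctive queries (UCQs).

> **Main result (Theorem 5.1).** For every Boolean UCQ $Q$ without constants or comparisons there is a constant $c_Q$ with the following property. For every database with one token per tuple, and every monotone formula $\varphi$ for its provenance, some plan-based formula for the provenance uses each tuple at most $c_Q$ times as often as $\varphi$ does.

The database needs no regularity, and no logarithmic factor is lost. Our constant is doubly exponential in a polynomial of the query size, but it enters only the analysis of the algorithms.

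**Contributions & Outline.**
① Section 4 extends the search space of [19] to UCQs and shows that it can miss the optimum by a factor that grows with the query.
② Section 5 proves the main result. The proof recovers query plans from the Fourier spectrum of an arbitrary formula, using an agreement protocol from distributed computing.
③ Section 6 derives constant-factor approximations for each fixed query and a greedy characterization of formula length. It also shows that the ILP of [19] is within a query-dependent constant of the optimum.
④ Section 7 rules out an approximation scheme for the 3-star query, unless P = NP.

**Appendix.** The main text gives the constructions and the intuition. Appendices A–D give complete proofs.

## 2 Related Work

**Minimal Factorization.** The closest work is [19], from which we take per-witness plans and table prefixes. That paper states that its ILP always equals the minimum length of an equivalent formula. Its argument reads each gate as a join or a projection, which does not account for absorption, and Theorem 4.5 refutes the statement under Boolean equivalence. Corollary 6.3 restores it up to a constant. We do not address the conjecture of [19] on exact minimization for linear queries.

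**Factorized Databases and Semiring Circuits.** Olteanu and Závodný [20] bound the size and readability of query results under algebraic, rather than Boolean, equivalence. Later lower bounds concern representations by unions and products [3, 24], monotone arithmetic formulas [17], and circuits and formulas over the tropical semiring [10]. These bounds are proved on worst-case databases and do not apply to unrestricted monotone Boolean formulas.

**Boolean Factorization.** General formula minimization is $\Sigma_2^p$-complete [5]. Monotone formula size is hard to approximate from labelled examples under the randomized Exponential Time Hypothesis [6]. Absorption can also be very powerful: for monotone *circuits* and quadratic functions, Jukna [15] shows that it can save an almost linear factor.

**Monotone Lower Bounds.** Colored subgraph isomorphism is the provenance of an sj-free CQ on a complete database. Kush and Rossman [18] prove a monotone formula bound of $n^{\tilde\Omega(\mathrm{td}^{1/3})}$ for it, where $\mathrm{td}$ is the treedepth of the pattern.

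Our proof uses the leaf decomposition of Karchmer and Wigderson [16] and a dimension count in the spirit of Razborov [23]. Fourier analysis over colorings, with one test function per positive input, comes from Potechin [22] and Chan and Potechin [7]. Our test functions play the role of the dual Nullstellensatz certificates in the lifting theorem of Pitassi and Robere [21]. Those works treat particular, highly regular families of functions. What we add is a test function that works for every query, and a way to extract a factorization of an arbitrary database.

**Distributed Computing.** The test function is built from immediate snapshots [4], whose executions form the chromatic subdivision of a simplex [13], and from approximate agreement by averaging [8]. We prove the few facts about them that we need.

## 3 Formal Setup

### 3.1 Queries and databases

A database $D$ is a finite set of tuples $R(a_1,\dots,a_j)$ with $j\ge1$. We write $\mathrm{dom}(\cdot)$ for the set of values in a tuple or set of tuples. Maps on values or variables are applied to tuples and atoms componentwise.

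A *query* is a Boolean UCQ $Q=\bigvee_i Q_i$. Each $Q_i$ is a nonempty, existentially quantified conjunction of relational atoms without constants. Self-joins are allowed, and different disjuncts use different variables. Throughout, $m$ is the total number of atoms and $k\ge2$ bounds the number of variables per disjunct. The query is fixed, and we assume $D\models Q$.

A *witness* $w$ is a valuation of the variables of one disjunct such that $w(g)\in D$ for all its atoms $g$. The set of these tuples is the *term* of $w$. A term has at most $m$ tuples and at most $k$ values.

### 3.2 Provenance formulas and minFACT

Every tuple is also a Boolean variable, its *token* [12]. The provenance is

$$\mathtt{Prov}(Q,D)=\bigvee_{\text{terms }M}\ \bigwedge_{t\in M}t .$$

A *formula* is a tree of $\wedge$ and $\vee$ gates with tokens at the leaves. Thus **all formulas in this paper are monotone**. A formula *accepts* $E\subseteq D$ if it is true when exactly the tokens in $E$ are true. The provenance accepts $E$ iff $E\models Q$.

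Let $\mathrm{occ}(\varphi,t)$ be the number of leaves of $\varphi$ labeled $t$. The *length* of $\varphi$ is $\sum_t\mathrm{occ}(\varphi,t)$.

**Definition 3.1 (minFACT).** $\mathtt{minFACT}(Q,D)$ is the minimum length of a formula $\varphi\equiv\mathtt{Prov}(Q,D)$. The *readability* of the provenance is the minimum of $\max_t\mathrm{occ}(\varphi,t)$ over the same formulas.

## 4 Search Space for minFACT

**Variable Elimination Orders.** Two variables are adjacent if they share an atom. Connectivity of sets of variables refers to this graph.

**Definition 4.1 (VEO, table prefix).** A *variable elimination order* (VEO) of a connected set $C$ of variables is a tree obtained by choosing a root $x\in C$ and attaching a VEO of each component of $C\setminus\{x\}$. A VEO $v$ of a disjunct has one such tree for each of its components. The variables of an atom $g$ lie on one root path. The *table prefix* $v^g$ is the sequence of variables from the root to the deepest variable of $g$.

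A *VEO instance* is a pair $(v,w)$ of a VEO and a witness of the same disjunct. It lies *inside* $E\subseteq D$ if the term of $w$ is contained in $E$. For each atom $g$ it has a *prefix instance* $(g,v^g,w|_{v^g})$, whose token is $w(g)$.

**Definition 4.2 (Plan cover).** A set $\mathcal P$ of prefix instances *covers* $E$ if it contains all prefix instances of some VEO instance inside $E$. It is a *plan cover* if it covers every term. We write $\mathrm{occ}(\mathcal P,t)$ for the number of its members with token $t$, and $\mathtt{planFACT}(Q,D)$ for the minimum size of a plan cover.

As in [19], witnesses with a common prefix instance can share a leaf.

**Lemma 4.3 (Covers give formulas).** *From a plan cover $\mathcal P$ one can construct in PTIME a formula $\psi_{\mathcal P}\equiv\mathtt{Prov}(Q,D)$ with $\mathrm{occ}(\psi_{\mathcal P},t)\le\mathrm{occ}(\mathcal P,t)$ for all $t$.*

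We call $\psi_{\mathcal P}$ a *plan-based* formula.

**Fooling Sequences.** For a term $M$, let $\Lambda(M)$ consist of the prefix instances of all VEO instances inside $M$. Fix a constant $\kappa=\kappa(Q)$ that bounds both $|\Lambda(M)|$ and the number of those VEO instances. A sequence of terms $M_1,\dots,M_s$ is *fooling* if, for every $j$, the set $\bigcup_{i<j}\Lambda(M_i)$ does not cover $M_j$. It is *maximal* if no term can be appended.

**Lemma 4.4 (Fooling sequences).** *A fooling sequence of length $s$ gives $\mathtt{planFACT}(Q,D)\ge s$. If it is maximal, then $\bigcup_j\Lambda(M_j)$ is a plan cover of size at most $\kappa s$.*

**Formulas outside the Search Space.** Plan covers do not always reach the optimum.

**Example 1 (Absorption in the 4-chain).** Consider the query $P(u,x),R(x,y),S(y,z),T(z,u')$ on the database

$$
\begin{aligned}
P&=\{(i,1):i\in[n]\}\cup\{(1,2)\}, & R&=\{(1,1),(1,2),(2,2)\},\\
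T&=\{(1,j):j\in[n]\}\cup\{(2,1)\}, & S&=\{(1,1),(2,1),(2,2)\}.
\end{aligned}
$$

Write $r_{12}$ for the token of $R(1,2)$, and so on. Put $\bar p=\bigvee_i p_{i1}$, $\bar t=\bigvee_j t_{1j}$, $\alpha=p_{12}r_{22}$ and $\beta=s_{22}t_{21}$. The provenance is

$$\bar p\,r_{11}s_{11}\,\bar t\ \vee\ (\bar p\,r_{12}\vee\alpha)(s_{21}\bar t\vee\beta).\tag{1}$$

It is equivalent to

$$\big(\bar p\vee\alpha(s_{21}\vee\beta)\big)\ \big(\bar t\vee(r_{12}\vee\alpha)\beta\big)\ \big(r_{11}s_{11}\vee(r_{12}\vee\alpha)(s_{21}\vee\beta)\big).\tag{2}$$

Indeed, for $(\bar p,\bar t)=(0,0),(0,1),(1,0)$ both expressions reduce to $\alpha\beta$, $\alpha(s_{21}\vee\beta)$ and $(r_{12}\vee\alpha)\beta$, respectively. For $(1,1)$ both reduce to the last factor of (2).

Formula (2) has length $2n+18$. By the case $d=1$ of the next theorem, plans need at least $3n$.

**Theorem 4.5 (Plans are not exact).** *For every $d\ge1$ there are a connected sj-free CQ $Q^{(d)}$ and databases $D^{(d)}_n$ such that*

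$$\mathtt{minFACT}(Q^{(d)},D^{(d)}_n)\le2^dn+O_d(1),\qquad \mathtt{planFACT}(Q^{(d)},D^{(d)}_n)\ge3^dn .$$

*The lower bound also holds for the optimum of the ILP of [19]. The case $d=1$ is Example 1.*

*Proof Intuition.* A plan must eliminate one of $x,y,z$ last, and so it must repeat $\bar p$ or $\bar t$. Formula (2) repeats neither. Substituting the construction into $\bar p$ and $\bar t$ compounds the saving.

## 5 Plans Are Optimal up to a Constant

**Theorem 5.1 (Main theorem).** *For every query $Q$ as in Section 3.1 there is a constant $c_Q$ such that the following holds. For every database $D$ and every monotone formula $\varphi\equiv\mathtt{Prov}(Q,D)$, there is a plan cover $\mathcal P$ with*

$$\mathrm{occ}(\mathcal P,t)\le c_Q\cdot\mathrm{occ}(\varphi,t)\qquad\text{for all }t\in D .$$

*In particular, $\mathtt{minFACT}(Q,D)\le\mathtt{planFACT}(Q,D)\le c_Q\cdot\mathtt{minFACT}(Q,D)$.*

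*Proof Intuition.* We evaluate $\varphi$ on random subdatabases that falsify $Q$, generated by coloring the values. The leaves labeled $t$ give a space of functions of the coloring, of dimension at most $\mathrm{occ}(\varphi,t)$. Such a space can have large Fourier weight on only $O(\mathrm{occ}(\varphi,t))$ sets of values, which we call heavy. We then show that inside every term some VEO instance uses only heavy sets as prefixes. Keeping all such prefixes gives the cover.

### 5.1 A signed averaging protocol

This construction depends only on $k$. Call the elements of $[k]$ *processes*. The *state* of process $a$ holds a probability vector $p_{a,U}\in\mathbb R^k$ for every set $U$ with $a\in U\subseteq[k]$. Initially each $p_{a,U}$ is the unit vector $e_a$.

A *round* on $S\subseteq[k]$ is an ordered partition $(B_1,\dots,B_j)$ of $S$ into nonempty blocks. Its *sign* is $(-1)^{|S|-j}$. The *view* of $a\in B_i$ is $V_a=B_1\cup\dots\cup B_i$. All processes in $S$ update simultaneously:

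$$p_{a,U}\ \leftarrow\ \frac1{|V_a\cap U|}\sum_{b\in V_a\cap U}p_{b,U}.$$

A *run* on $S$ consists of $r=\lceil2k\ln k\rceil$ rounds, and its sign is the product of their signs. Its *outcome* maps each $a\in S$ to the *color* $(a,\text{final state of }a)$.

Let $\Sigma$ be the finite set of colors that arise in runs on subsets of $[k]$. For $\sigma\in\Sigma^S$, let $\mu_S(\sigma)$ be the sum of the signs of all runs on $S$ with outcome $\sigma$. The empty set has one run, of sign $+1$.

**Lemma 5.2 (Protocol).** *Let $S,U\subseteq[k]$.*

*(a) After any run on $S$, the vector $p_{a,U}$ is supported on $U\cap S$ for every $a\in U\cap S$.*

*(b) After any run on $S$, $\|p_{a,U}-p_{b,U}\|_\infty\le k^{-2}$ for all $a,b\in U\cap S$.*

*(c) If $S\subseteq K\subseteq[k]$, then the marginal of $\mu_K$ on $\Sigma^S$ is $\mu_S$. Moreover, $\sum_\sigma\mu_K(\sigma)=1$ and $\sum_\sigma|\mu_K(\sigma)|\le k^{kr}$.*

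**Example 2 (Cancellation).** On $\{1,2\}$, the rounds $(\{1\},\{2\})$, $(\{2\},\{1\})$ and $(\{1,2\})$ have signs $+,+,-$. Process 1 has the same view in the last two, so they cancel in its marginal. What remains is the view it has when running alone.

### 5.2 From the protocol to VEOs

A *pattern* $F$ is a set of pairs $(t,S)$, where $t$ is a tuple over $[k]$ with a relation symbol of $Q$, and $\mathrm{dom}(t)\subseteq S\subseteq[k]$. The number $J$ of patterns depends only on $Q$. The *template* of $F$ is the following database with values in $\Sigma$:

$$\mathbf B_F=\{\sigma(t):(t,S)\in F,\ \sigma\text{ is the outcome of a run on }S\}.$$

**Lemma 5.3 (Decoding).** *If $\mathbf B_F\models Q$, then there are a disjunct $Q_i$, a map $h$ from its variables to $[k]$, and a VEO $v$ of $Q_i$ with the following property. For every atom $g$ of $Q_i$, some pair $(h(g),S_g)\in F$ satisfies $h(v^g)\subseteq S_g$.*

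*Proof Intuition.* Each atom of a witness in $\mathbf B_F$ comes from its own run. Along a connected set of variables the vectors are almost equal, so one process has taken part in all these runs. That process supplies the root. Since the protocol runs separately for every $U$, the argument can be repeated below the root.

### 5.3 From formulas to patterns

Fix $D$ and $\varphi\equiv\mathtt{Prov}(Q,D)$. Call a pattern $F$ *false* if $\mathbf B_F\not\models Q$. For a false $F$ and a coloring $\chi\in\Omega:=\Sigma^{\mathrm{dom}(D)}$, put

$$D_{F,\chi}=\{t\in D:\chi(t)\in\mathbf B_F\}.$$

Composing a witness in $D_{F,\chi}$ with $\chi$ would give a witness in $\mathbf B_F$. Hence $\varphi$ rejects $D_{F,\chi}$.

On this input, walk down from the root of $\varphi$, entering all children of an $\vee$ gate and the first false child of an $\wedge$ gate. For a leaf $\ell$, let $b_{F,\ell}(\chi)\in\{0,1\}$ indicate whether $\ell$ is reached. Define

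$$L_{F,t}=\operatorname{span}\{b_{F,\ell}:\ell\text{ is labeled }t\}\subseteq\mathbb R^\Omega .$$

Equip $\mathbb R^\Omega$ with the norm $\|f\|^2=\mathbb E[f^2]$ under the uniform distribution. We use the standard orthogonal decomposition [9]. Choose an orthonormal basis of $\mathbb R^\Sigma$ that contains the constant function 1, and form all products with one factor per value. For $A\subseteq\mathrm{dom}(D)$, let $\Pi_A$ project onto the span of the products whose nonconstant factors are exactly those in $A$. Then $\Pi_Af$ depends only on $\chi|_A$, and

$$\sum_A\|\Pi_Af\|^2=\|f\|^2,\qquad \mathbb E\big[f\,\big|\,\chi|_K\big]=\sum_{A\subseteq K}\Pi_Af.\tag{3}$$

**Definition 5.4 (Heavy pair).** Let $\varepsilon=\big(2m\,2^k\,|\Sigma|^{k/2}\,k^{kr}\big)^{-1}$. A pair $(t,A)$ with $t\in D$, $A\subseteq\mathrm{dom}(D)$ and $|A|\le k$ is *heavy* if there are a false pattern $F$ and a function $f\in L_{F,t}$ with $\|f\|\le1$ and $\|\Pi_Af\|\ge\varepsilon$.

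**Lemma 5.5 (Few heavy pairs).** *Each tuple $t$ belongs to at most $J\varepsilon^{-2}\,\mathrm{occ}(\varphi,t)$ heavy pairs.*

**Lemma 5.6 (Enough heavy pairs).** *Let $M$ be a term, and identify $K=\mathrm{dom}(M)$ with a subset of $[k]$ by any injection. Then the pattern*

$$F_M=\{(t,\ \mathrm{dom}(t)\cup A):t\in M,\ A\subseteq K,\ (t,A)\text{ is heavy}\}$$

*satisfies $\mathbf B_{F_M}\models Q$.*

*Proof Intuition.* If $F_M$ were false, the formula would express the constant 1 as a sum of bounded functions $f_t\in L_{F_M,t}$, one for each $t\in M$. Integrate this identity against $\mu_K$. The heavy components contribute nothing, by the definition of the template, and the others are too small to sum to 1.

Applying Lemma 5.3 to $F_M$ gives the VEO instance needed for Theorem 5.1.

## 6 PTIME Algorithms and Consequences

### 6.1 Two approximation algorithms

The *greedy algorithm* starts with $\mathcal P=\emptyset$ and scans the terms in any order. Whenever $\mathcal P$ does not cover the current term $M$, it adds all of $\Lambda(M)$. This takes a constant number of dictionary operations per witness. At the end it outputs $\psi_{\mathcal P}$.

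**Theorem 6.1 (Greedy characterization).** *If $s$ is the length of any maximal fooling sequence, then*

$$s/c_Q\ \le\ \mathtt{minFACT}(Q,D)\ \le\ \kappa s .$$

*The greedy algorithm returns a formula of length at most $\kappa c_Q\cdot\mathtt{minFACT}(Q,D)$.*

Because Theorem 5.1 holds tuple by tuple, it also applies to other objectives.

**Theorem 6.2 (Weights and readability).** *Fix a query. In PTIME one can find a formula for the provenance that minimizes $\max_t\mathrm{occ}(\varphi,t)$ within a factor $\kappa c_Q$. The same holds for $\sum_t\omega_t\,\mathrm{occ}(\varphi,t)$, for any given nonnegative rational weights $\omega_t$.*

The covering techniques behind both algorithms are classical [2, 14], and [19] already uses LP rounding. The new part is that the guarantees hold against all monotone formulas.

### 6.2 Consequences for self-join-free queries

**Corollary 6.3 (The ILP of [19]).** *For every connected sj-free CQ, the optimum of the ILP of [19], and the value returned by its LP rounding, are $O_Q(\mathtt{minFACT}(Q,D))$.*

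**Corollary 6.4 (Idempotent semirings).** *Let $Q$ be an sj-free CQ and let $\mathbb S$ be a commutative semiring with $1+1=1\ne0$. The minimum length of a constant-free $(+,\times)$-formula that computes the provenance polynomial as a function over $\mathbb S$ lies between $\mathtt{minFACT}(Q,D)$ and $c_Q\cdot\mathtt{minFACT}(Q,D)$.*

For these queries, every lower bound on tropical formula length is therefore also a Boolean one, on the same database and up to the factor $c_Q$.

**Example 3 (Reading off lower bounds).** Let $Q$ be an sj-free CQ.

(i) Suppose that every two variables share an atom, as in the triangle query. Then every VEO is a path, and some table prefix contains all variables. The list of all terms is thus a fooling sequence. Hence the DNF is optimal up to a constant factor *on every database*.

(ii) Let $\mathrm{td}$ be the minimum height of a VEO, counted in variables, and let $D$ be the complete database over $[n]$. One VEO of this height gives a cover of size $O(n^{\mathrm{td}})$. Conversely, each witness needs a prefix instance with at least $\mathrm{td}$ variables, and such an instance serves at most an $n^{-\mathrm{td}}$ fraction of the witnesses. Hence $\mathtt{minFACT}(Q,D)=\Theta(n^{\mathrm{td}})$.

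## 7 A Hard Query for minFACT

By Theorem 4.5, hardness of optimizing over plans does not by itself imply hardness of $\mathtt{minFACT}$. The following result is proved against all monotone formulas. Let $Q_3^\star$ be the query $R(x),S(y),T(z),W(x,y,z)$.

**Theorem 7.1 (No approximation scheme).** *There is a $\delta>0$ such that approximating $\mathtt{minFACT}(Q_3^\star,D)$ within a factor $1+\delta$ is NP-hard.*

*Proof Intuition.* As in [19], each edge of a graph becomes a path of three witnesses. In any formula, a token that occurs once forces a separate occurrence of each neighboring token. For cubic graphs, this local fact determines the optimum exactly in terms of a minimum vertex cover.

## 8 Conclusion

For each fixed UCQ without constants or comparisons, choosing a plan per witness comes within a constant factor of the best monotone formula on every database. Absorption does help, but the query alone bounds its benefit.

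Two questions remain open here. The best value of $c_Q$ lies somewhere between the growth shown in Theorem 4.5 and our doubly exponential bound. Also, Example 1 leaves open for which queries plans are exactly optimal. Our lower bounds make no claim about formulas with negation.

## A Proofs for Section 4: Search Space

### A.1 Proof of Lemma 4.3

We first build one formula that contains all VEO instances. For a connected set $C$ of variables and a sequence $\pi$ of assignments to previously chosen variables, define

$$\Phi(C,\pi)=\bigvee_{x\in C}\ \bigvee_{a\in\mathrm{dom}(D)}\Big(\bigwedge_g\pi'(g)\ \wedge\ \bigwedge_{C'}\Phi(C',\pi')\Big).$$

Here $\pi'$ is $\pi$ followed by $x\mapsto a$. The atom $g$ ranges over the atoms that contain $x$ and are fully assigned by $\pi'$, and $C'$ ranges over the components of $C\setminus\{x\}$. Let $\Phi=\bigvee_i\bigwedge_C\Phi(C,\emptyset)$, where $C$ ranges over the components of $Q_i$. This formula has polynomial size.

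A leaf is determined by its pair $(g,\pi')$, because the sequence of variables in $\pi'$ determines the components that were entered. So each prefix instance names exactly one leaf. Choosing one child at each reached $\vee$ gate and all children at each reached $\wedge$ gate amounts to choosing a disjunct, a VEO $v$ and a valuation $w$. The leaves reached are $(g,v^g,w|_{v^g})$, one per atom.

Replace every leaf outside $\mathcal P$ by 0 and simplify. The resulting formula $\psi_{\mathcal P}$ accepts $E$ iff $\mathcal P$ covers $E$. If $\mathcal P$ covers $E$, then $E\models Q$. If $E\models Q$, then $E$ contains a term, which $\mathcal P$ covers. ∎

### A.2 Proof of Lemma 4.4

A plan cover contains all prefix instances of some VEO instance inside $M_j$. They all lie in $\Lambda(M_j)$, and at least one lies outside $\bigcup_{i<j}\Lambda(M_i)$. This gives $s$ distinct members of the cover. If the sequence is maximal, then $\bigcup_j\Lambda(M_j)$ covers every term, since an uncovered term could be appended. ∎

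### A.3 Proof of Theorem 4.5

**Construction.** Let $Q^{(0)}$ be $P(u)$, and let $D^{(0)}_n=\{P(1),\dots,P(n)\}$.

To build $Q^{(d+1)}$, take a left and a right copy of $Q^{(d)}$ with disjoint variables and relation symbols. Add a new variable $x$ to every left atom and a new variable $z$ to every right atom. Then add atoms $R(x,y)$ and $S(y,z)$, with $R$, $S$ and $y$ new.

In $D^{(d+1)}_n$, the relations $R$ and $S$ are those of Example 1. The left relations hold a copy of $D^{(d)}_n$ with $x=1$, and the tuples of one fixed witness $*$ with $x=2$. The right relations are defined in the same way using $z$.

**Upper bound.** The provenance has the form (1), where $\bar p$ and $\bar t$ are the provenances of the two copies, and $\alpha$ and $\beta$ are products of $O_d(1)$ tokens. By (2), its minimum length is at most twice that of level $d$, plus $O_d(1)$.

**Lower bound.** Call a rooted forest on the variables *admissible* if the variables of each atom lie on one root path. Define its table prefixes as in Definition 4.1. We construct a sequence $X_d$ of $3^dn$ witnesses with this property:

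> (∗) For every $w\in X_d$ and every admissible $v$, there is an atom $g$ such that no earlier member of $X_d$ agrees with $w$ on $v^g$.

For $d=0$, list all witnesses. At level $d+1$, write a witness as (left part, values of $xyz$, right part). The sequence $X_{d+1}$ consists of three groups, in each of which $w$ runs through $X_d$ in order:

$$(w,122,*),\qquad\text{then}\qquad(*,221,w),\qquad\text{then}\qquad(w,111,w).$$

Fix an admissible $v$. Its ancestor relation induces an admissible forest on each copy of $Q^{(d)}$, whose table prefixes are contained in those of $v$. By induction, a member of the first or third group is therefore separated from all earlier members *of its own group* by some left atom. A member of the second or third group is separated in this way by some right atom.

This settles the first group. For the second, the prefix of every right atom contains $z$, which separates it from the first group.

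For the third group, note that $y$ is comparable in $v$ with both $x$ and $z$. So one of these three variables is an ancestor of the other two.

- If it is $x$ or $y$, then every right prefix contains $\{x,z\}$ or $\{y,z\}$, and we use the right atom.
- If it is $z$, then every left prefix contains $\{x,z\}$, and we use the left atom.

Neither $122$ nor $221$ agrees with $111$ on either of these pairs. This proves (∗).

For an sj-free CQ, the only witness inside a term is its own. So (∗) makes the terms of $X_d$ a fooling sequence, and Lemma 4.4 applies.

**The ILP.** The ILP of [19] assigns a VEO to each witness and pays at least 1 for each distinct table prefix instance. Its VEOs may have several variables in a node. Expanding each node into a path gives an admissible forest whose table prefixes are contained in the original ones. By (∗), each member of $X_d$ contributes a new prefix instance. ∎

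## B Proofs for Section 5: The Main Theorem

### B.1 Proof of Lemma 5.2

**(a)** Each $p_{a,U}$ is at all times a convex combination of the vectors $e_b$ with $b\in U\cap S$.

**(b)** Assume $U\cap S\ne\emptyset$. In a given round, choose $a_0\in U$ in the first block that meets $U$. Then $a_0$ belongs to the view of every $a\in U\cap S$, and it has weight at least $1/k$ in the average. So every new vector has the form

$$\tfrac1k\,p_{a_0,U}+\big(1-\tfrac1k\big)\,p',$$

where $p'$ is a convex combination of the old vectors $p_{b,U}$ with $b\in U\cap S$. The range of each coordinate over $U\cap S$ thus shrinks by a factor of at least $1-1/k$. It starts at no more than 1, and $(1-1/k)^r\le e^{-r/k}\le k^{-2}$.

**(c)** First consider one round. Let $\nu_K$ be the signed measure on view profiles $(V_a)_{a\in K}$ in which each round on $K$ contributes its sign. We claim that forgetting the view of one process $b$ turns $\nu_K$ into $\nu_{K\setminus\{b\}}$.

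Take a round in which $b$ lies in a block $B$ with $|B|\ge2$. Pair it with the round in which $B$ is replaced by the two consecutive blocks $\{b\},B\setminus\{b\}$. These rounds have opposite signs and give the same view to every process other than $b$, so they cancel.

The unpaired rounds are exactly those whose last block is $\{b\}$. Deleting that block is a bijection onto the rounds on $K\setminus\{b\}$, and it preserves the sign and all remaining views. This proves the claim. By repetition, the marginal of $\nu_K$ on any $S\subseteq K$ is $\nu_S$.

Now fix arbitrary current states of the processes in $K$. The new states of $S$ are a function of these states and of the views of $S$. By the claim, we may compute their signed distribution using $\nu_S$, under which all views lie in $S$. So it equals the signed distribution produced by one round on $S$ from the current states of $S$ alone.

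By linearity, performing a round on $K$ and then marginalizing to $S$ has the same effect on any signed measure as marginalizing first and then performing a round on $S$. Induction over the $r$ rounds gives the statement on marginals.

Taking $S=\emptyset$ shows that the total mass is 1. The last bound holds because there are at most $k^k$ rounds on $K$. ∎

### B.2 Proof of Lemma 5.3

Let $\eta$ be a witness of a disjunct $Q_i$ in $\mathbf B_F$. Each $\eta(x)$ is a color. Let $h(x)$ be its process.

For each atom $g$, choose $(t,S_g)\in F$ and an outcome $\sigma_g$ of a run on $S_g$ such that $\eta(g)=\sigma_g(t)$. Colors record their process. Hence $t=h(g)$, and

$$\eta(x)=\sigma_g(h(x))\quad\text{for all variables }x\text{ of }g.\tag{4}$$

**Claim.** *Every nonempty connected set $C$ of variables of $Q_i$ contains a variable $x$ such that $h(x)\in S_g$ for all atoms $g$ that have a variable in $C$.*

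Put $U=h(C)$. For $y\in C$, let $p^y$ be the vector indexed by $U$ in the state of $\eta(y)$. This vector exists because $h(y)\in U$. If $y,y'\in C$ share an atom, then (4) and Lemma 5.2(b) give $\|p^y-p^{y'}\|_\infty\le k^{-2}$.

Fix $y_0\in C$. The probability vector $p^{y_0}$ is supported on $U$, so $p^{y_0}(a)\ge1/k$ for some $a\in U$. Every $y\in C$ is reached from $y_0$ by at most $k-1$ steps inside $C$. Therefore

$$p^y(a)\ \ge\ \frac1k-\frac{k-1}{k^2}\ >\ 0\qquad\text{for all }y\in C .$$

If an atom $g$ contains some $y\in C$, then $p^y$ is supported on $S_g$, by (4) and Lemma 5.2(a). So $a\in S_g$. Any $x\in C$ with $h(x)=a$ proves the claim.

Build $v$ as in Definition 4.1, choosing each root by the claim. Suppose that $x$ lies on $v^g$. The set $C$ for which $x$ was chosen is the subtree rooted at $x$, and it contains the deepest variable of $g$. Hence $h(x)\in S_g$. ∎

The proof does not require $h$ to be injective, which is why it allows self-joins.

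### B.3 Proof of Lemma 5.5

Fix a false pattern $F$ and an orthonormal basis $u_1,\dots,u_d$ of $L_{F,t}$. Note that $d\le\mathrm{occ}(\varphi,t)$. If $f=\sum_j\lambda_ju_j$ has norm at most 1, then the Cauchy–Schwarz inequality gives

$$\|\Pi_Af\|^2\le\Big(\sum_j|\lambda_j|\,\|\Pi_Au_j\|\Big)^2\le\sum_j\|\Pi_Au_j\|^2 .$$

The right side does not depend on $f$, and by (3) its sum over all $A$ is $d$. So $F$ makes at most $d/\varepsilon^2$ pairs $(t,A)$ heavy. Summing over the at most $J$ false patterns gives the bound. ∎

### B.4 Proof of Lemma 5.6

Suppose, for a contradiction, that $F=F_M$ is false.

**Step 1: A decomposition of 1.** The formula $\varphi$ accepts $M$. On input $M$, walk down from the root, entering all children of an $\wedge$ gate and the first true child of an $\vee$ gate. Let $Y$ be the set of leaves reached. Their labels lie in $M$.

Fix a coloring $\chi$, and compare this walk with the walk for $D_{F,\chi}$ from Section 5.3. At any gate reached by both, one walk enters all children and the other enters exactly one. So the two walks share exactly one leaf. For $t\in M$ define

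$$f_t=\sum_{\ell\in Y\text{ labeled }t}b_{F,\ell}\ \in L_{F,t}.$$

Then each $f_t$ takes values in $\{0,1\}$, and $\sum_{t\in M}f_t=1$. In particular, $\|f_t\|\le1$.

The walk for $D_{F,\chi}$ reaches only false leaves. Hence $f_t(\chi)=0$ whenever $\chi(t)\in\mathbf B_F$.

**Step 2: Averaging outside the term.** Let $\xi_t(\chi)$ be the indicator of $\chi(t)\notin\mathbf B_F$. By Step 1, $f_t=\xi_tf_t$. The function $\xi_t$ depends only on the colors of $\mathrm{dom}(t)\subseteq K$. Taking conditional expectations given $\chi|_K$ and using (3), we obtain an identity between functions on $\Sigma^K$:

$$1=\sum_{t\in M}\ \sum_{A\subseteq K}\xi_t\cdot\Pi_Af_t.\tag{5}$$

**Step 3: Integration.** Multiply (5) by $\mu_K$ and sum over $\Sigma^K$. The left side gives 1, by Lemma 5.2(c). Consider one summand on the right.

*Case 1: $(t,A)$ is heavy.* The summand depends only on the coordinates in $S=\mathrm{dom}(t)\cup A$. By Lemma 5.2(c), we may integrate it against $\mu_S$ instead. Since $(t,S)\in F$, every outcome $\sigma$ on $S$ has $\sigma(t)\in\mathbf B_F$. So $\xi_t$ vanishes on the support of $\mu_S$, and the contribution is 0.

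*Case 2: $(t,A)$ is not heavy.* The pattern $F$ is false, $f_t\in L_{F,t}$, and $\|f_t\|\le1$. Hence $\|\Pi_Af_t\|<\varepsilon$. Each point of $\Sigma^K$ has uniform probability at least $|\Sigma|^{-k}$, so $|\Pi_Af_t|\le\varepsilon|\Sigma|^{k/2}$ everywhere. The contribution has absolute value at most $\varepsilon|\Sigma|^{k/2}k^{kr}$.

There are at most $m2^k$ summands. We conclude that

$$1\le m\,2^k\,\varepsilon\,|\Sigma|^{k/2}k^{kr}=\tfrac12,$$

a contradiction. ∎

### B.5 Proof of Theorem 5.1

Let $\mathcal P$ consist of all prefix instances, with token $t$ say, whose values all lie in $\mathrm{dom}(t)\cup A$ for some heavy pair $(t,A)$.

**$\mathcal P$ is a plan cover.** Let $M$ be a term. By Lemma 5.6, we can apply Lemma 5.3 to $F_M$. Undoing the identification of $\mathrm{dom}(M)$ with a subset of $[k]$, we obtain a disjunct, a valuation $h$ and a VEO $v$. For every atom $g$, the tuple $t=h(g)$ lies in $M$, and $h(v^g)\subseteq\mathrm{dom}(t)\cup A$ for some heavy pair $(t,A)$. Thus $(v,h)$ is a VEO instance inside $M$, and all its prefix instances belong to $\mathcal P$.

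**$\mathcal P$ is small.** A prefix instance is given by an atom and a sequence of at most $k$ variable–value pairs. For a fixed heavy pair and a fixed atom, there are at most $k$ variables and at most $2k$ values to choose from. So each heavy pair accounts for at most $m(2k^2+1)^k$ members of $\mathcal P$. By Lemma 5.5, the theorem holds with

$$c_Q=m\,(2k^2+1)^k\,J\,\varepsilon^{-2},$$

which depends only on $Q$. The final inequalities follow by summing over $t$ and from Lemma 4.3. ∎

## C Proofs for Section 6: Algorithms and Consequences

### C.1 Proof of Theorem 6.1

Lemma 4.4 and Theorem 5.1 give

$$s\le\mathtt{planFACT}\le c_Q\,\mathtt{minFACT}\qquad\text{and}\qquad\mathtt{minFACT}\le\mathtt{planFACT}\le\kappa s .$$

The terms at which the greedy algorithm enlarges $\mathcal P$ form a fooling sequence. It is maximal because the final set covers all terms. So the output has length at most $\kappa s\le\kappa c_Q\,\mathtt{minFACT}$. ∎

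### C.2 Proof of Theorem 6.2

Use a variable $q_I\ge0$ for each VEO instance $I$ and a variable $p_\ell\ge0$ for each prefix instance $\ell$. Require

$$\sum_{I\text{ inside }M}q_I\ge1\ \text{ for each term }M,\qquad p_\ell\ge q_I\ \text{ for each prefix instance }\ell\text{ of }I .$$

Let $o_t$ be the sum of $p_\ell$ over all $\ell$ with token $t$. Minimize $\max_to_t$ or $\sum_t\omega_to_t$, as appropriate. Either choice gives a linear program of polynomial size.

Every plan cover gives a feasible 0/1 solution. By Theorem 5.1, the LP optimum is therefore at most $c_Q$ times the optimum over formulas.

From an optimal solution, take $\mathcal P=\{\ell:p_\ell\ge1/\kappa\}$. Inside each term, some $I$ has $q_I\ge1/\kappa$, so $\mathcal P$ is a plan cover. Also $\mathrm{occ}(\mathcal P,t)\le\kappa o_t$ for every $t$. Now apply Lemma 4.3. ∎

### C.3 Proof of Corollary 6.3

We use the following facts from [19]. Its VEOs include those of Definition 4.1, and they are ordered by inclusion of the variable sets of their table prefixes. The ILP assigns to each witness a VEO that is minimal in this order. It minimizes the total weight of the distinct table prefix instances, each of weight at most $m$. The rounding loses at most a factor equal to the number of minimal VEOs.

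Take a minimum plan cover $\mathcal P$. As $Q$ is sj-free, each witness $w$ has a VEO $v$ such that all prefix instances of $(v,w)$ lie in $\mathcal P$. Assign to $w$ a minimal VEO below $v$. Each resulting table prefix instance is determined by a member of $\mathcal P$, of which it is a restriction, and by one of $O_Q(1)$ prefix shapes. So this assignment costs $O_Q(|\mathcal P|)$, and Theorem 5.1 applies. ∎

### C.4 Proof of Corollary 6.4

The set $\{0,1\}\subseteq\mathbb S$ is a copy of the Boolean semiring. A formula that is correct over $\mathbb S$ is therefore equivalent to the Boolean provenance, which gives the lower bound.

For the upper bound, take a minimum plan cover $\mathcal P$. By Section A.1, $\psi_{\mathcal P}$ expands into a sum of witness monomials. As $Q$ is sj-free, every witness appears at least once. Repetitions have no effect because $1+1=1$. ∎

## D Proof for Section 7: Hardness

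We use the result of [1] that, for some $\delta_0>0$, it is NP-hard to approximate the minimum vertex cover size $\mathrm{vc}(G)$ of a cubic graph within a factor $1+\delta_0$.

**Construction.** Let $G$ be a cubic graph with $n$ vertices and $e=3n/2$ edges. Obtain $G'$ by replacing each edge with a path that has two inner vertices. Then $G'$ has $3e$ edges, minimum degree 2, and no 4-cycle.

Create one unary tuple for each vertex of $G'$. Original vertices go into $R$. The two inner vertices of each path go into $S$ and $T$, one each. For each edge of $G'$, add a fresh tuple to the unary relation that its endpoints do not use, and add one $W$-tuple joining the three values.

The witnesses of this database $D$ correspond to the edges of $G'$. Each term consists of two vertex tokens and two private tokens. We show that

$$\mathtt{minFACT}(Q_3^\star,D)=10e+\mathrm{vc}(G).\tag{6}$$

This suffices. Since $\mathrm{vc}(G)\ge e/3$, a $(1+\delta)$-approximation of (6) yields a $(1+31\delta)$-approximation of $\mathrm{vc}(G)$.

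**Upper bound.** A minimum vertex cover of $G$ extends to a vertex cover of $G'$ by adding one inner vertex per path. Assign each term to an endpoint in this cover, and factor out that endpoint. The length is at most $3\cdot3e+e+\mathrm{vc}(G)$.

**Lower bound.** In any formula for the provenance, each of the $6e$ private tokens occurs. Set them to 1, simplify, and make all gates binary. The resulting formula $\theta$ computes $\bigvee_{uv\in E(G')}uv$. We must show that it has at least $4e+\mathrm{vc}(G)$ leaves.

For an edge $uv$, descend from the root for as long as possible through nodes that accept $\{u,v\}$ but reject both $\{u\}$ and $\{v\}$. No leaf has this property, and the descent can always continue at an $\vee$ gate. So it stops at an $\wedge$ gate $\gamma_{uv}$, one of whose children accepts $\{u\}$ while the other accepts $\{v\}$.

From the child that accepts $\{u\}$, descend through nodes that accept $\{u\}$ to a leaf $\lambda(u,v)$ labeled $u$. Then $\gamma_{uv}$ is the lowest ancestor of $\lambda(u,v)$ that rejects $\{u\}$.

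Let $I$ be the set of vertices that occur exactly once in $\theta$.

**Claim.** *If $p\in I$ and $p'\ne p$ are neighbors of $u$, then $\lambda(u,p)\ne\lambda(u,p')$.*

Otherwise $\gamma_{up}=\gamma_{up'}$. The child $\zeta$ of this gate that does not contain the common leaf then accepts both $\{p\}$ and $\{p'\}$. In particular, $\zeta$ lies on the path from the unique leaf $p$ to the root.

Let $q\ne u$ be another neighbor of $p$. The root accepts $\{p,q\}$ and rejects $\{q\}$, so every node on that path does the same. At each $\wedge$ gate on the path, the child off the path thus accepts $\{p,q\}$. That child does not contain $p$, so it accepts $\{q\}$.

It follows that $\{p',q\}$ is accepted by $\zeta$ and by all its ancestors. Hence $p'q$ is an edge, and $u,p,q,p'$ is a 4-cycle. This contradiction proves the claim.

Let $i_u$ be the number of neighbors of $u$ in $I$. The claim gives

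$$\mathrm{occ}(\theta,u)\ge\min\{\deg(u),\,1+i_u\}.$$

In particular, $I$ is an independent set of $G'$.

Let $i$ be the number of inner vertices in $I$. Each inner vertex has exactly one original neighbor, so $i$ is the sum of $i_u$ over the original vertices. Let $Z$ be the set of original vertices with $i_u=3$. The inner vertices occur at least $4e-i$ times in total, and the original vertices occur at least $n+i-|Z|$ times.

Finally, $Z$ is independent in $G$, since an edge of $G$ inside $Z$ would put two adjacent inner vertices into $I$. Thus $n-|Z|\ge\mathrm{vc}(G)$, and $\theta$ has at least $4e+\mathrm{vc}(G)$ leaves. This proves (6) and Theorem 7.1. ∎
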